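\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\x}{\vec{x}}
\newcommand{\y}{\vec{y}}
\newcommand{\vu}{\vec{u}}
\newcommand{\vv}{\vec{v}}
\newcommand{\vw}{\vec{w}}
\newcommand{\vsigma}{\vec{\sigma}}
\newcommand{\parity}{{\textstyle\bigoplus}}

\title{A Simple Proof of Toda's Reduction\\ by Shrinking Quantifier Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first half of Toda's Theorem is a randomized polynomial-time reduction from QBF with a constant number of quantifier blocks to the parity of the number of solutions of a propositional formula. The standard proofs go through the Valiant-Vazirani isolation lemma, or through an algebraic hash function over a finite field. In this work we give a self-contained proof that needs neither. It rests on the fact that a random subset of a nonempty set has odd size with probability $1/2$. We apply this fact to logarithmically many variables at a time, so that the random choice is a truth table small enough to write out. Each application shortens an existential block by one variable, without copying the formula, until the block can be expanded by brute force. For every fixed number of blocks, the reduction errs with probability at most $\epsilon$, runs in time polynomial in the input size and $\log(1/\epsilon)$, and outputs a $2$-CNF. A variant matches the repetition counts and the asymptotic hash size in the recent analysis of Fried and Yaron.
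\end{abstract}

\section{Introduction}\label{sec:intro}

Toda's Theorem~\cite{Tod91} says that one can decide every problem in the polynomial hierarchy in polynomial time, given an oracle that counts satisfying assignments. The first half of its proof turns a quantified Boolean formula (QBF) $F$, with a constant number of quantifier blocks, into a random quantifier-free formula $F_0$. With high probability, the parity of the number of solutions of $F_0$ is the truth value of $F$. Fried and Yaron~\cite{FY25} call this transformation \emph{Toda's reduction}, and study it as an algorithm for QBF. Its guarantee is the main theorem around which their paper is built~\cite[Theorem 4.1]{FY25}. They outline the textbook proof~\cite[Lemma 17.17]{AB09}, and then tune and bound its parameters.

The difficulty in the reduction is to trade an existential quantifier for a parity. If size were no concern, this would be immediate. Keep every assignment with probability $1/2$, independently, and a nonempty set of solutions becomes odd with probability $1/2$. For a block of $n$ variables, however, this takes a random table with $2^n$ entries. The usual remedy is to design a succinct substitute for the table. One choice is the hash function of Valiant and Vazirani~\cite{VV86}, on which Fortnow's short proof~\cite{For09} also relies. Another is an algebraic hash function over a finite field~\cite{NRS95,Gol08,MR08}. Either substitute has to be constructed, analyzed, and encoded as a formula.

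In this work we keep the truly random table and make it small. We use it only on the last $\ell+1$ variables of a block, where $\ell$ is logarithmic, and we take $2^\ell$ independent parities. To say that one of these parities is odd requires an existential quantifier over only $\ell$ variables. The block has therefore lost a variable, and the formula has not been copied. We repeat this until the block is short enough to be written as a disjunction.

\subsection{Contributions}

\begin{enumerate}
\item We prove the guarantee of Toda's reduction, for every fixed number of blocks and every error bound, from two lemmas of one paragraph each. The proof invokes no earlier result.
\item We show that the same idea gives a hash function with the success probability and asymptotic size of the finite-field hash function in~\cite{FY25}. It therefore supports the same repetition counts.
\end{enumerate}

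Our $F_0$ is a different formula from the textbook one, with the same guarantee. The deterministic second half of Toda's Theorem is outside our scope, as are the lower bounds and the reduction modulo $q$ in~\cite{FY25}.

\subsection{Organization}

Section~\ref{sec:summary} states the result and compares the proof with earlier ones. Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:reduction} contains the whole proof, followed by the origins of its ideas. Section~\ref{sec:parameters} recovers the finer parameters of~\cite{FY25}, and Section~\ref{sec:conclusion} concludes. The appendix gives a short proof of the limit theorem behind the modular addition technique of~\cite{FY25}, which our reduction does not need.

\section{Summary of Results}\label{sec:summary}

\begin{theorem}[Short form of Theorem~\ref{thm:main}]
For every fixed $d$ there is a randomized algorithm that, given a prenex QBF sentence $F$ with $d$ blocks and $0<\epsilon<1/2$, runs in time polynomial in $|F|$ and $\log(1/\epsilon)$ and outputs a $2$-CNF formula $F_0$. With probability at least $1-\epsilon$, the sentence $F$ is true if and only if $F_0$ has an odd number of solutions.
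\end{theorem}

In the language of complexity classes, this gives $\mathrm{PH}\subseteq\mathrm{BP}\cdot{\oplus}\mathrm{P}\subseteq\mathrm{BPP}^{\oplus\mathrm{P}}$.

Table~\ref{tab:compare} shows in what sense the proof is simpler. Like the textbook proof, it takes a union bound over the assignments to the outer variables, and it uses the closure of parity under the Boolean operations. What disappears is the succinct hash function, together with its analysis and its encoding. There is also no separate amplification stage, since a single rewriting step already has an exponentially small error.

\begin{table}[htb]
\centering
\small
\begin{tabular}{p{4.3cm}|p{10.2cm}}
\hline
\textbf{Proof} & \textbf{What is used to remove existential quantifiers} \\
\hline
Toda and the textbook proof \cite{Tod91,AB09} & The Valiant-Vazirani lemma (pairwise independent hashing, a guess of the number of solutions, inclusion-exclusion), then amplification \\
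\hline
Fortnow~\cite{For09} & Relativized versions of the Valiant-Vazirani lemma and of Zachos's theorem~\cite{Zac88} that $\mathrm{NP}\subseteq\mathrm{BPP}$ implies $\mathrm{PH}\subseteq\mathrm{BPP}$ \\
\hline
Small-bias proofs \cite{NRS95,Gol08,FY25} & An explicit code or small-bias generator (arithmetic in $GF(2^m)$, a bound on the roots of a polynomial), then amplification \\
\hline
Moore and Russell~\cite{MR08} & The Legendre symbol and Weil's bound on character sums \\
\hline
Fortnow~\cite{For26} & The Valiant-Vazirani lemma with a random oracle, and a pseudorandom generator for polynomials over $GF(2)$ \\
\hline
This work & A sum modulo $2$ of one or more independent fair bits is a fair bit \\
\hline
\end{tabular}
\caption{Routes to Toda's reduction.}
\label{tab:compare}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Boolean Formulas}
We identify \emph{true} with $1$ and \emph{false} with $0$. Formulas are built from variables and constants by $\neg$, $\land$ and $\lor$. We write $\#F$ for the number of solutions of $F$, and $F\equiv G$ when $F$ and $G$ agree on every assignment to their free variables. A \emph{$2$-CNF} is a conjunction of clauses with at most two literals each. A prenex QBF sentence has the form $Q_1\x_1\cdots Q_d\x_d\,\hat F$, where $Q_i\in\{\exists,\forall\}$, the \emph{block} $\x_i$ is a list of $n_i\geq1$ variables, and $\hat F$ is a quantifier-free formula over these variables. The \emph{size} $|F|$ of a formula, with or without quantifiers, is the number of nodes in its syntax tree.

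\paragraph{Parity Formulas}
The parity quantifier is defined by $\parity x\,A(x)=A(0)+A(1)\bmod 2$. For a list $\vu$ of variables, $\parity\vu\,A$ applies it once per variable, and so equals the sum of $A$ over all assignments to $\vu$, modulo $2$. A \emph{parity formula} may contain parity quantifiers anywhere, but no $\exists$ or $\forall$.

\paragraph{Random Tables}
Given the truth table of a function $R$ of $r$ variables, the recursion $R\equiv(x\land R|_{x=1})\lor(\neg x\land R|_{x=0})$ writes it as a formula of size $O(2^r)$. A \emph{random table} is this formula for a function whose $2^r$ values are independent fair bits.

\section{Toda's Reduction: One Variable at a Time}\label{sec:reduction}

We first give the randomized rule that shortens a block, and then a deterministic translation of parity formulas into $2$-CNF. The algorithm combines the two.

\subsection{Shrinking a Block}

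\begin{lemma}\label{lem:shrink}
Let $k=2^\ell$, and let $P(\x,\vu)$ be a parity formula, where $\x$ has $s$ variables and $\vu$ has $\ell+1$ variables. Let $\vv$ be $\ell$ fresh variables and let $R(\vv,\vu)$ be a random table. Then with probability at least $1-2^{s-k}$,
\begin{equation}\label{eq:shrink}
\exists\vu\;P(\x,\vu)\;\equiv\;\exists\vv\;\parity\vu\,\bigl[R(\vv,\vu)\land P(\x,\vu)\bigr].
\end{equation}
\end{lemma}

\begin{proof}
Fix an assignment $\vsigma$ to $\x$, and let $S=\{\vu: P(\vsigma,\vu)=1\}$. If $S$ is empty, both sides are false. Otherwise the left side is true. For each of the $k$ values of $\vv$, the parity on the right is $\sum_{\vu\in S}R(\vv,\vu)\bmod 2$, which is a fair bit. These $k$ bits use disjoint entries of $R$ and are thus independent, so the right side is false with probability $2^{-k}$. A union bound over the $2^s$ assignments $\vsigma$ completes the proof.
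\end{proof}

\subsection{From a Parity Formula to Clauses}

\begin{lemma}\label{lem:flatten}
Given a parity formula $A$ with no free variables, one can construct in polynomial time a $2$-CNF formula $F_0$ of size $O(|A|)$ such that $\#F_0$ is odd if and only if $A$ is true.
\end{lemma}

\begin{proof}
Remove $\lor$ by De Morgan's law, and rename the bound variables so that they are distinct. For a subformula $B$ and a variable $g$ that does not occur in $A$, which serves as an on/off switch, define
\begin{align*}
T(a,g)&=(g\to a) &&\text{for a variable or constant $a$,}\\
T(B\land B',g)&=T(B,g)\land T(B',g),\\
T(\parity x\,B,g)&=(x\to g)\land T(B,g),\\
T(\neg B,g)&=(z\to g)\land T(B,z) &&\text{for a fresh variable $z$.}
\end{align*}
Each node contributes one clause. Fix the free variables of $B$, and let $N_b(B)$ count the solutions of $T(B,g)$ with $g=b$, over all its other variables. We claim that
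\[
N_0(B)=1\qquad\text{and}\qquad N_1(B)\bmod 2=B .
\]
This is clear for a variable or a constant, and we continue by induction. For a conjunction, the two parts are counted over disjoint variables, so the counts multiply. For $\parity x\,B$, setting $g=0$ forces $x=0$ and leaves one solution, while $g=1$ gives the sum of $N_1(B)$ over both values of $x$. For $\neg B$, setting $g=0$ forces $z=0$ and leaves $N_0(B)=1$ solution, while $g=1$ gives $N_0(B)+N_1(B)=1+N_1(B)$. This proves the claim, and we take $F_0=g\land T(A,g)$.
\end{proof}

\subsection{The Algorithm and Its Guarantee}

Algorithm~\ref{alg:main} handles the blocks from the inside out. It shrinks each block to at most $\ell$ variables and then expands it.

\begin{algorithm}[htb]
\DontPrintSemicolon
\KwIn{a prenex QBF sentence $F$ with $d$ blocks and $n$ variables, and $0<\epsilon<1/2$}
\KwOut{a $2$-CNF formula $F_0$}
let $k=2^\ell$ be the least power of two with $k\geq n+\log_2(n/\epsilon)$\;
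rewrite every $\forall\x_i$ as $\neg\exists\x_i\neg$\;
\For{$i\gets d$ \textnormal{\textbf{down to}} $1$}{
  let $\exists\y\,P$ be the subformula that starts at block $i$\;
  \While{$\y$ has more than $\ell$ variables}{
    split $\y=(\vw,\vu)$, where $\vu$ has $\ell+1$ variables\;
    take $\ell$ fresh variables $\vv$ and a new random table $R(\vv,\vu)$\;
    $\y\gets(\vw,\vv)$ and $P\gets\parity\vu\,[R(\vv,\vu)\land P]$\;
  }
  replace $\exists\y\,P$ by the disjunction of $P$ over all assignments to $\y$\;
}
\Return the $2$-CNF that Lemma~\ref{lem:flatten} gives for the resulting sentence\;
\caption{Toda's reduction by shrinking}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $F$ be a prenex QBF sentence with $d\geq1$ blocks and $n$ variables, and let $0<\epsilon<1/2$. With probability at least $1-\epsilon$, the output $F_0$ of Algorithm~\ref{alg:main} satisfies
\[
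F\text{ is true}\quad\Longleftrightarrow\quad\#F_0\text{ is odd}.
\]
The size of $F_0$ is $O\bigl(k^d(|F|+nk^2)\bigr)$, where $k<2(n+\log_2(n/\epsilon))$, and the running time is polynomial in this bound.
\end{theorem}

\begin{proof}
When block $i$ is reached, the blocks inside it are gone, so $P$ is a parity formula. Each pass of the while loop applies Equation~\ref{eq:shrink} to the subformula $\exists\vu\,P$, which has at most $n$ free variables. By Lemma~\ref{lem:shrink}, whatever the earlier tables were, the pass preserves logical equivalence except with probability at most $2^{n-k}$. Each pass shortens a block by one variable, so there are at most $n$ passes in total. All other steps are exact, and hence the error is at most $n2^{n-k}\leq\epsilon$.

A table on $2\ell+1$ variables has size $O(k^2)$, so the passes for block $i$ add $O(n_ik^2)$ to the size of $P$. The expansion then makes at most $k$ copies. Thus block $i$ takes a formula of size $L$ to one of size at most $k(L+O(n_ik^2))$, including the connectives and negations. After all $d$ blocks the size is $O(k^d(|F|+nk^2))$, and Lemma~\ref{lem:flatten} costs a further constant factor. Every step takes time polynomial in this bound.
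\end{proof}

\subsection{Relation to Prior Work}

The existence of the reduction is due to Toda~\cite{Tod91}, and the ideas in our proof also have a history. Replacing a disjunction by a few random parities is Razborov's device~\cite{Raz87}. Kannan, Venkateswaran, Vinay and Yao~\cite{KVVY93} prove Toda's Theorem by way of constant-depth circuits. The closest proof to ours is Goldreich's~\cite[Appendix F]{Gol08}, which applies random parities to a whole block at once and draws them from a small-bias generator. That an odd count is easier to obtain than a unique solution is also exploited in~\cite{NN93,NRS95,Gup98,MR08}.

Our while loop can be read as a hash of the truth table of $P$. Each pass cuts that table into pieces of $2k$ bits, and maps every piece to $k$ bits by the same random linear map. This is the tree hashing scheme of Wegman and Carter~\cite{WC81}, used with linear maps. What we add is the observation that one level of the tree is the single rewriting rule~\eqref{eq:shrink}, so that the hash function never has to be defined or encoded. We do not know of an earlier proof of Toda's reduction along these lines.

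Lemma~\ref{lem:flatten} is a clausal form of closure properties of ${\oplus}\mathrm{P}$ due to Papadimitriou and Zachos~\cite{PZ83}. Its negation rule is the usual ``$+1$'' operation, which~\cite{FY25} also implement with a selector variable. The ${\oplus}\mathrm{P}$-completeness of parity counting for $2$-CNF formulas is known from Valiant~\cite{Val06}.

\section{Recovering the Finer Parameters}\label{sec:parameters}

Algorithm~\ref{alg:main} uses one value of $k$ throughout, to keep the proof short. Fried and Yaron choose the number of copies separately for each block, and give each copy a hash function of size $O(n_i\log^2 n_i)$. This section shows that the same parameters are available without extension fields. It is not needed for Theorem~\ref{thm:main}.

\subsection{A Hash Function from Small Tables}

Unrolling the while loop suggests a product of random matrices. Such products are also used to sketch long real vectors, see for example~\cite{CEMT26}. For $1\leq j\leq n$ and $b\in\{0,1\}$, draw an $m\times m$ bit matrix $M_{j,b}$, and draw $r\in\{0,1\}^m$, all uniformly and independently. With $e=(1,0,\ldots,0)^{\mathsf T}$ and arithmetic modulo $2$, put
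\[
h(y_1,\ldots,y_n)=r^{\mathsf T}M_{1,y_1}\cdots M_{n,y_n}\,e .
\]

\begin{proposition}\label{prop:hash}
For every function $f:\{0,1\}^n\to\{0,1\}$ that is not identically zero,
\[
\Pr\bigl[\,\parity\y\,[h(\y)\land f(\y)]=1\,\bigr]\;\geq\;\frac12-\frac{n}{2^{m+1}} .
\]
Moreover, $h$ can be written as a parity formula of size $O(nm^2)$.
\end{proposition}

\begin{proof}
Assign a vector to every bit string of length at most $n$, by setting $V(w)=f(w)e$ when $|w|=n$, and
\[
V(w)=M_{j,0}V(w0)+M_{j,1}V(w1)\qquad\text{when }|w|=j-1 .
\]
The parity in question is $r^{\mathsf T}V(\lambda)$, where $\lambda$ is the empty string. The two matrices in the recursion are independent of $V(w0)$ and $V(w1)$. Hence, given that one of these vectors is nonzero, $V(w)$ is uniform. Start at a solution of $f$, where $V=e$, and delete its bits one at a time from the end. Each deletion takes a nonzero vector to zero with probability $2^{-m}$, so $V(\lambda)\neq0$ with probability at least $1-n2^{-m}$. In that case $r^{\mathsf T}V(\lambda)$ is a fair bit.

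For the size, expand the matrix product:
\[
h(\y)=\parity a_0\cdots\parity a_n\,\Bigl[r[a_0]\land\bigwedge_{j=1}^{n}M_{j,y_j}[a_{j-1},a_j]\land e[a_n]\Bigr].
\]
Here each index $a_j$ is encoded by $\lceil\log_2m\rceil$ variables, and entries at unused codes are $0$. Each conjunct is a table on at most $2\lceil\log_2m\rceil+1$ variables, and so has size $O(m^2)$.
\end{proof}

The probability bound is the same as in~\cite[Theorem 7.8]{FY25}, where it is derived for the construction of~\cite{NRS95} from the Schwartz-Zippel lemma over $GF(2^m)$. Their choice $m=\lceil\log_2n\rceil+3$ gives here, too, a probability of at least $p=7/16$ and size $O(n\log^2(2n))$.

\subsection{Repetitions and Error Allocation}

Merge adjacent blocks of the same type, so that the $d$ quantifiers alternate, and put $\epsilon'=1-(1-\epsilon)^{1/\lceil d/2\rceil}$. Modify Algorithm~\ref{alg:main} so that step $i$ replaces $\exists\y\,P(\x,\y)$ by
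\[
\bigvee_{j=1}^{k_i}\parity\y\,\bigl[h_j(\y)\land P(\x,\y)\bigr],
\qquad k_i=\bigl\lceil\log_{1-p}(\epsilon'/C_i)\bigr\rceil .
\]
The $h_j$ are independent hash functions as above. The number $C_i$ is any upper bound, known at this step, on the number of distinct functions $P(\vsigma,\cdot)$. One may always take $C_i=2^{n_1+\cdots+n_{i-1}}$. These parameters, and the argument for them below, are those of~\cite[Proposition 5.2, Theorems 6.2 and 8.1]{FY25}.

\begin{proposition}
The modified algorithm errs with probability at most $\epsilon$. Its step $i$ takes a formula of size $L$ to one of size at most $k_i\bigl(L+O(n_i\log^2(2n_i))\bigr)$.
\end{proposition}

\begin{proof}
The size bound follows from Proposition~\ref{prop:hash}. For fixed hash functions, the value of the disjunction at $\vsigma$ depends only on the function $P(\vsigma,\cdot)$. So, given the earlier steps, step $i$ preserves equivalence except with probability at most $C_i(1-p)^{k_i}\leq\epsilon'$.

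The disjunction always implies $\exists\y\,P$, and the outer quantifiers are monotone. A step for an existential block can therefore only lower the truth value of the sentence. A step for a universal block acts under a negation, and can only raise it. If $F$ is true, it thus suffices that the at most $\lceil d/2\rceil$ existential steps succeed, which happens with probability at least $(1-\epsilon')^{\lceil d/2\rceil}=1-\epsilon$. If $F$ is false, the same applies to the universal steps.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In this work we derived Toda's reduction from one rewriting rule, which spends a small random table to remove one existential variable. The size of the output is still exponential in the number of blocks, because each block is finally expanded into as many as $k$ copies. The term $n$ in $k$ comes from the union bound, which Fried and Yaron identify as the dominant cost. We have not implemented the reduction, and whether model counters handle its clauses well is an open experimental question.

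\appendix

\section{The Limit Theorem for Modular Addition}

Fried and Yaron amplify the Valiant-Vazirani hash function by adding independent copies of it. They justify this by a limit theorem~\cite[Theorem 7.3]{FY25}, which they prove for variables of bounded range, using multinomial expansions and roots of unity. The proof below is shorter and needs no bound on the range. It is the standard variance argument for Markov chains, as in~\cite{Mih89}, and we claim no novelty for it.

\begin{theorem}
Let $X_1,X_2,\ldots$ be independent copies of an integer-valued random variable $X$ with $p_0=\Pr(X=0)>0$ and $p_1=\Pr(X=1)>0$. For every integer $q\geq1$ and every residue $t$ modulo $q$,
\[
\lim_{n\to\infty}\Pr\bigl((X_1+\cdots+X_n)\bmod q=t\bigr)=1/q .
\]
\end{theorem}

\begin{proof}
Call this probability $u_n(t)$, with $t$ read modulo $q$, and put $c_n=\sum_tu_n(t)^2$. We have $u_{n+1}(t)=\mathbb{E}[u_n(t-X)]$ and $\sum_t\mathbb{E}[u_n(t-X)^2]=c_n$. Therefore
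\[
c_n-c_{n+1}\;=\;\sum_t\operatorname{Var}\bigl[u_n(t-X)\bigr]\;\geq\;p_0p_1\sum_t\bigl(u_n(t)-u_n(t-1)\bigr)^2,
\]
where the inequality uses $\operatorname{Var}[Y]=\frac12\mathbb{E}[(Y-Y')^2]$ for an independent copy $Y'$ of $Y$. The sequence $c_n$ is thus non-increasing, and it is non-negative, so the left side tends to $0$. Hence $u_n(t)-u_n(t-1)\to0$ for every $t$. Since the $q$ numbers $u_n(t)$ sum to $1$, each tends to $1/q$.
\end{proof}

\end{document}
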